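\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\opt}{\textsc{Opt}}
\newcommand{\Alg}{\textsc{Harmonic-Stretch}\xspace}

\begin{document}

\title{On the $1.75$ Bound for Fault-Tolerant Online Bin Packing:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the $1.75$ Bound for Fault-Tolerant Online Bin Packing}
\institute{}
\maketitle

\begin{abstract}
We consider online bin packing in the primary-standby model. An item of size $x$ is stored as a primary replica of size $x$ and $f$ standby replicas of size $x/\eta$, where $f\geq 1$ and $\eta>1$ are fixed. Bins fail and recover while items arrive, with at most $f$ of them down at once. A standby replica takes over, at full size, exactly when the bin of the original primary replica is down. Kamali and Nikbakht (2021) proved that their algorithm \Alg keeps every item in service and has asymptotic competitive ratio at most $1.75$.

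We give a short, self-contained proof of this theorem. If a standby replica of size $s$ is counted as having size $s/(1-(\eta-1)s)$, then every fault-tolerant packing is an ordinary packing into unit bins. The ratio then follows from a volume count, without the case analysis of the original proof. Combined with a classical bound of Lee and Lee, the same argument shows that lowering the algorithm's threshold for small items brings the ratio below $1.7$.
\end{abstract}

\section{Introduction}

Online bin packing asks for an assignment of items with sizes in $(0,1]$ to as few unit bins as possible, where each item must be assigned before the next one is seen. The Harmonic algorithm~\cite{LL} does this by packing the items with sizes in $(\frac1{k+1},\frac1k]$ among themselves, $k$ to a bin, and treating very small items greedily.

When bins are servers and items are jobs, a packing should also survive server failures. In the primary-standby scheme, a job runs on one server and has lighter backup copies on $f$ others. If its server goes down, one backup grows to the full load of the job. Servers therefore need spare capacity, in an amount that depends on what they hold. Accounting for this spare capacity is the main difficulty in comparing an algorithm with an optimal packing.

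The comparison is made through the (asymptotic) \emph{competitive ratio}. This ratio is at most $r$ if the algorithm opens at most $r\cdot\opt(\sigma)+c$ bins on every sequence $\sigma$, under every admissible pattern of failures. Here $\opt(\sigma)$ is the least number of bins in a fault-tolerant packing of $\sigma$. The constant $c$ may depend on the parameters of the model and of the algorithm, but not on the input.

\subsection{Previous work \& contribution}

Early work on fault-tolerant packing splits the load of a job equally among its replicas~\cite{Sch,DKL}. The primary-standby model is due to Li and Tang~\cite{LT17}, who obtained competitive ratio $2$ when failures come after the last item~\cite{LT20}. Kamali and Nikbakht~\cite{KN} allowed failures and recoveries at any time and proved the bound $1.75$ for \Alg. Theirs is the only proof of this bound that we know. It weights primary and standby replicas on two different scales, with densities that depend on $\eta$, and bounds the weight of an optimal bin through three cases, each split further. Fault tolerance is proved by an induction over time that keeps track of recovered, critical and marked bins.

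We prove the same two statements, for the same algorithm and for all $f\geq1$ and $\eta>1$. The proof is simpler in two places.
\begin{itemize}
\item We replace sizes by \emph{effective sizes}, which absorb the spare capacity. The two classifications used by the algorithm then both become the ordinary harmonic one, and every bin of an optimal packing has effective load at most $1$ (Lemma~\ref{lem:opt}). The ratio is obtained by adding two inequalities in which neither $f$ nor $\eta$ appears (Theorem~\ref{thm:ratio}).
\item Fault tolerance follows from one pigeonhole argument about the current moment: if no backup could take over, then $f+1$ bins would be down (Theorem~\ref{thm:valid}).
\end{itemize}
Neither theorem relies on an outside result. Effective sizes also let us apply a bound of Lee and Lee~\cite{LL} unchanged. It shows that, as the threshold for small items is lowered, the guarantee tends to $1.69103\ldots$ (Corollary~\ref{cor}).

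The algorithm and its adjustment rule are those of~\cite{KN}. So are the counts in Lemmas~\ref{lem:groups} and~\ref{lem:full}, which we reprove, and the observation that an optimal bin must have room to promote its largest standby replica. The final volume count is the usual argument for Harmonic with three size classes. Effective sizes do not appear in~\cite{KN}, and we are not aware of an earlier use of them for this problem.

\section{Primary-standby model}

\begin{definition}\label{def:model}
Fix an integer $f\geq1$ and a real $\eta>1$. Items with sizes in $(0,1]$ arrive one at a time. An item of size $x$ has a \emph{primary replica} of size $x$ and $f$ \emph{standby replicas} of size $x/\eta$. On arrival, these are placed for good in $f+1$ distinct working bins of capacity $1$. Between arrivals, bins may fail and recover, with at most $f$ failed at any time. A primary replica serves its item, at full size, whenever its bin works. While that bin is failed, a standby replica of the item in a working bin must be \emph{promoted} to size $x$. A packing is \emph{valid} if, for every set of at most $f$ failed bins, the promotions can be made with no bin exceeding its capacity.
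\end{definition}

We write $\opt(\sigma)$ for the least number of bins in a valid packing of $\sigma$. As in the analysis of~\cite{KN}, an original primary replica in a working bin is never demoted; Section~\ref{sec:end} shows that the theorem needs this convention. From now on, the \emph{size} of a replica is its size without promotion, and the \emph{load} of a bin is the sum of these sizes.

\section{\Alg algorithm}

We describe the algorithm with a threshold $\delta\in(0,\frac16]$. The algorithm of~\cite{KN} is the case
\[
\delta=\delta_0:=\frac{\eta}{7\eta-1}<\frac16 .
\]
A \emph{constant} is a quantity that depends only on $f$, $\eta$ and $\delta$.

\subsection{Item classification}

\begin{definition}
The \emph{effective size} of a primary replica is its size. The effective size of a standby replica of size $s$ is
\[
\hat s=\frac{s}{1-(\eta-1)s}.
\]
The \emph{effective load} of a bin is the sum of the effective sizes of its replicas.
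\end{definition}

Since $s\leq1/\eta$, we have $s\leq\hat s\leq1$. Moreover,
\begin{equation}\label{eq:fit}
\hat s\leq 1/j \iff s\leq 1/(j+\eta-1).
\end{equation}
A replica has \emph{class} $k$ if its effective size lies in $(\frac1{k+1},\frac1k]$. An item is \emph{small} if its size is at most $\delta$, and \emph{regular} otherwise. A regular item has \emph{type} $(i,j)$ if its primary replica has class $i$ and its standby replicas have class $j$. The small items form one more type. Since $i\leq1/\delta$ and $j\leq\eta/\delta$, the number of types is constant. By~\eqref{eq:fit}, for $\delta=\delta_0$ this is exactly the classification of~\cite{KN}.

\subsection{Maintaining bin groups}

Each type has its own bins, which are used in \emph{groups}. No bin belongs to two groups at once. A group is \emph{incomplete} until the packing strategy declares it \emph{complete}. An arriving item is offered to an incomplete group of its type that has no failed bin. A new group, made of fresh bins, is created only when the type has no such group. (In~\cite{KN}, one group is used for as long as possible; the choice does not matter here.)

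\begin{lemma}\label{lem:groups}
No type ever has more than $f+1$ incomplete groups.
\end{lemma}
\begin{proof}
Just before a group is created, the incomplete groups of its type are disjoint and each contains a failed bin. So there are at most $f$ of them. \qed
\end{proof}

\subsection{Packing strategy}

A \emph{column} is a bin for primary replicas. A \emph{row} is a set of $f$ bins for standby replicas, and different rows are disjoint. An item is packed by choosing a column, which gets its primary replica, and a row, each of whose bins gets one standby replica. The items with the same row and the same column form a \emph{cell}. The size of a cell is the total size of its items.

\medskip\noindent\textbf{Regular items.}
A group of type $(i,j)$ has $i$ rows and $j$ columns. It takes one item for each pair of a row and a column, row by row, and is complete after $ij$ items. At that point each column holds $i$ replicas of class $i$, and each bin of a row holds $j$ replicas of class $j$. We then call all these bins \emph{full}.

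\begin{example}
Let $\eta=2$. An item of size $0.4$ has standby replicas of size $0.2$ and effective size $0.25$, so its type is $(2,4)$. Eight such items fill four columns and two rows. Each bin of a row has load $0.8$, which one promotion raises to $1$.
\end{example}

\noindent\textbf{Small items.}
A bin for small items is \emph{full} if its load exceeds $1-2\delta$. A group has a single row, in which at most one cell is \emph{open}. (Such cells are the super-replicas of~\cite{KN}.) The column of an open cell belongs to the group until the cell is closed. A column without an open cell is \emph{free}. A group that is offered an item acts as follows.\footnote{We spell out three points that~\cite{KN} leaves implicit: free space is measured without promotions, the column chosen in Step~3 is working, and an item passed on in Step~2 starts again at Step~1.}
\begin{enumerate}
\item If there is an open cell whose size with the item would be at most $2\delta$, add the item to it and stop. Otherwise close the open cell, if there is one.
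\item If the bins of the row are full, declare the group complete, offer the item to another group, and stop.
\item Start a new open cell with the item. For its column, take any column for small items that is working, free, not full, and has no cell in this row. Open a new column only if there is none.
\end{enumerate}
A fresh group accepts any small item, so the procedure terminates. A cell is closed only when an item of size at most $\delta$ does not fit in it, so every closed cell has size greater than $\delta$.

\subsection{Adjustment strategy}

Every cell in a failed column needs a \emph{host}: a working bin of its row, in which the standby replicas of the cell are promoted. A cell gives up its host when its column recovers or the host fails. After these releases, the cells that need a host are treated one by one. Each takes any working bin of its row that is not already a host. New items enter working columns only, so arrivals call for no adjustment.

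\begin{theorem}\label{thm:valid}
Under any sequence of arrivals, failures and recoveries allowed by Definition~\ref{def:model}, \Alg finds a host for every cell that needs one, and no bin exceeds its capacity. In particular, its packing is always valid.
\end{theorem}
\begin{proof}
Suppose that a cell $C$ finds no host. Then each of the $f$ bins of its row is either failed or the host of another cell of the row. Charge it to itself in the first case, and to the failed column of that other cell in the second. Different cells of a row lie in different columns. Hence the charged bins and the column of $C$ are $f+1$ distinct failed bins, which is impossible.

For the capacities, note that a bin hosts at most one cell. In a group of type $(i,j)$, a column holds at most $i$ replicas of size at most $1/i$. By~\eqref{eq:fit}, a bin of a row holds at most $j$ replicas of size at most $1/(j+\eta-1)$, so one of them can grow by the factor $\eta$. A bin for small items had load at most $1-2\delta$ before its latest cell was started, and its earlier cells are closed. In a column, the latest cell adds at most $2\delta$. In a bin of a row, it adds at most $2\delta/\eta$, and hosting a cell adds at most $2\delta-2\delta/\eta$. \qed
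\end{proof}

\section{Competitiveness of \Alg}

We show that almost all bins of the algorithm are full, and that no bin of an optimal packing has effective load above $1$. Comparing effective loads then gives the ratio.

\begin{lemma}\label{lem:full}
All but a constant number of the bins of \Alg are full.
\end{lemma}
\begin{proof}
Apart from columns for small items, every non-full bin lies in an incomplete group. By Lemma~\ref{lem:groups}, these groups contain a constant number of bins in total.

Consider the last time a column for small items was opened. Each earlier such column that was not full was failed, was not free, or had a closed cell in the current row. At most $f$ columns were failed. At most $f$ were not free, by Lemma~\ref{lem:groups}. The row had at most $\eta/\delta$ closed cells, since each contributes more than $\delta/\eta$ to the load of its bins. Full bins stay full, so at most $2f+\eta/\delta+1$ of these columns are not full in the end. \qed
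\end{proof}

\begin{lemma}\label{lem:opt}
Every bin of a valid packing has effective load at most $1$.
\end{lemma}
\begin{proof}
Let $B$ be the bin. If it holds no standby replica, its effective load equals its load. Otherwise take a largest standby replica in $B$, of size $s$, and put $\lambda=1-(\eta-1)s>0$. If the $f$ other bins of its item fail, this replica must be promoted, which adds $(\eta-1)s$ to $B$. So the load of $B$ is at most $\lambda$. By the choice of $s$, the effective size of every replica in $B$ is at most its size divided by $\lambda$. The effective load is therefore at most $\lambda/\lambda=1$. \qed
\end{proof}

\begin{theorem}\label{thm:ratio}
For all $f\geq1$, $\eta>1$ and $\delta\in(0,\frac16]$, and in particular for $\delta=\delta_0$, the competitive ratio of \Alg is at most $1.75$.
\end{theorem}
\begin{proof}
Let $a$ be the number of full bins that hold a replica of effective size greater than $\frac12$, and let $b$ be the number of other full bins. Each of these $b$ bins has effective load greater than $\frac23$: either it holds $k\geq2$ replicas of effective size greater than $\frac1{k+1}$, or its load exceeds $1-2\delta\geq\frac23$.

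By Lemma~\ref{lem:opt}, no two replicas of effective size greater than $\frac12$ share a bin of an optimal packing, and the effective sizes of all replicas sum to at most $\opt(\sigma)$. Thus
\[
a\leq\opt(\sigma)\qquad\text{and}\qquad \tfrac12a+\tfrac23b\leq\opt(\sigma),
\]
and so
\[
a+b=\tfrac14a+\tfrac32\left(\tfrac12a+\tfrac23b\right)\leq\tfrac74\,\opt(\sigma).
\]
By Lemma~\ref{lem:full}, the algorithm opens only a constant number of further bins. \qed
\end{proof}

\section{Concluding remarks}\label{sec:end}

Theorems~\ref{thm:valid} and~\ref{thm:ratio} together give the main result of~\cite{KN}. Lemma~\ref{lem:opt} also makes other facts about ordinary bins available. For example, let $h(y)=1/\lfloor 1/y\rfloor$ for $y\in(0,1]$. The analysis of Harmonic by Lee and Lee~\cite{LL}, in the limit of many classes, gives
\begin{equation}\label{eq:LL}
\sum_t h(y_t)\ \leq\ \Pi_\infty=1+\tfrac12+\tfrac16+\tfrac1{42}+\dots=1.69103\ldots
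\end{equation}
for every finite list of positive numbers $y_t$ with sum at most $1$.

\begin{corollary}\label{cor}
For all $f\geq1$, $\eta>1$ and $\delta\in(0,\frac16]$, \Alg with threshold $\delta$ has competitive ratio at most $\Pi_\infty/(1-2\delta)$. For $\delta\leq1/400$, this is less than $1.7$.
\end{corollary}
\begin{proof}
Give a replica of effective size $y$ the weight $h(y)\geq y$. A full bin has weight $1$ if its items are regular, and more than $1-2\delta$ if they are small. By Lemma~\ref{lem:opt} and~\eqref{eq:LL}, the total weight is at most $\Pi_\infty\opt(\sigma)$. Now apply Lemma~\ref{lem:full}. \qed
\end{proof}

Finally, the bound $1.75$ would be false if the optimal packing could demote a primary replica in a working bin. Take $f=4$, $\eta=5$ and $n$ items of size $5/9$. Their type is $(1,5)$, so \Alg opens nine bins for every five items. With demotions, $n+4$ bins suffice: store item $k$ in bins $k,\dots,k+4$, and always serve it from the $k$-th working bin of the whole packing, which is one of those five. Each bin then carries at most $\frac59+\frac49=1$, and the ratio tends to $1.8$. We leave open the best ratio achievable against this stronger benchmark.

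\end{document}
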